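# The limits of adaptive improvement on the Hill estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of a positive extreme value index are usually compared at optimal levels, which depend on the unknown model. We determine what a data-driven estimator can achieve, asymptotically for each fixed model and i.i.d. data, when only the usual second-order condition is assumed. If the second-order parameter $\rho$ is negative, a stopped extrapolation of the Hill plot brings the asymptotic mean square error below any prescribed fraction of that of the optimally tuned Hill estimator. Its normalised error has limiting tails at most $2\exp(-Lx^{2+1/|\rho|})$, with $L$ as large as desired, and no estimator has a larger exponent for all models. In particular, an estimator that improves on Hill's optimal rate throughout the Hall–Welsh class misses that rate for some other second-order model. The optimal level cannot be estimated consistently. The double bootstrap, with a restricted search range, at least three resamples and first resample size $n_1\in[n^\omega,n]$, $\omega>1/2$, attains Hill's optimal rate for all these models if and only if $n_1$ is of order $n$. If $\rho=0$, no estimator attains that rate for all models.

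*Keywords:* Adaptive estimation; Double bootstrap; Heavy tails; Mean of order $p$; Optimal levels; Superefficiency.

## 1. The problem, a new class of estimators and outline

Suppose that $X_1,\dots,X_n$ are independent with a common distribution function $F$, and write $X_{1:n}\le\dots\le X_{n:n}$ for the order statistics. The function $U(t):=F^{\leftarrow}(1-1/t)$ is assumed to vary regularly with index $\gamma>0$, the *extreme value index* (EVI). Only the right tail matters, so we replace each $X_i$ by $\max(X_i,1)$.

Put $V_{jk}:=\ln(X_{n-j+1:n}/X_{n-k:n})$ and $\psi_p(z):=(e^{pz}-1)/p$, with $\psi_0(z):=z$. The *mean of order $p$* (MOP) estimators of Brilhante, Gomes and Pestana (2013) can be written as

$$H_p(k):=\frac{S_p(k)}{1+pS_p(k)},\qquad S_p(k):=\frac1k\sum_{j=1}^k\psi_p(V_{jk}),\qquad p\ge0. \tag{1}$$

The estimator of Hill (1975) is $H:=H_0$.

Brilhante et al. follow a programme that is standard in the field. They rank estimators at their optimal levels $k$, under a general second-order condition with parameter $\rho\le 0$. They then estimate the optimal level, by a double bootstrap of

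$$T_p(k):=H_p(\lfloor k/2\rfloor)-H_p(k),\qquad T:=T_0. \tag{2}$$

The second step has been justified only under extra assumptions, usually those of the Hall–Welsh class. They also report a puzzle in their Remark 7(iv): the theory asks for resamples of size $n_1=o(n)$, but the algorithm seems to work with $n_1$ as large as $n$. We ask what this programme, or any other method, can deliver under the second-order condition alone.

Our positive answer uses the following estimators. Let $\bar k$ be the largest power of two not exceeding $n/\ln n$, and put

$$\tilde\gamma:=H(\bar k),\qquad \hat\lambda:=T(\bar k/2)/T(\bar k),\qquad \hat\rho:=\log_2\hat\lambda. \tag{3}$$

If these formulas do not give $\tilde\gamma>0$ and $0<\hat\lambda<1$, set $\tilde\gamma=1$ and $\hat\lambda=1/2$. Define the extrapolated values

$$J(k):=H(k)+T(k)/(1-\hat\lambda). \tag{4}$$

Choose a tolerance $\hat\varepsilon\in[0,1/2]$, which may depend on the data. Start at $k=\bar k$, and halve $k$ for as long as $k\ge4$ and

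$$|T(k/2)-\hat\lambda T(k)|\le\hat\varepsilon\,(1-\hat\lambda)\,|T(k)|. \tag{5}$$

The *stopped extrapolation* (SE) estimator $\hat\gamma_n^{SE}$ is the value of $J$ at the last level reached. It follows the Hill plot towards the extremes while the increments still look geometric.

Let $r_n^2$ be the asymptotic mean square error (AMSE) of the Hill estimator at its optimal level. Section 2 fixes the framework and reviews earlier work. Section 3 shows that for $\rho<0$ the SE estimators reduce $r_n^2$ by any prescribed factor. Section 4 shows that the exponent in their tail bound is optimal, characterises the continuous efficiency maps that can be attained for $\rho<0$, and proves that even the rate $r_n$ cannot be attained for all models with $\rho=0$. Section 5 proves that the optimal level has no consistent estimator, and resolves the puzzle for a fixed order $p<1/(2\gamma)$ and a restricted search range. Section 6 concludes.

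## 2. Preliminaries

### 2.1. Second-order frameworks

For $\gamma>0$ and $\rho\le0$, let $\mathcal S(\gamma,\rho)$ be the class of all $F$ such that

$$\lim_{t\to\infty}\frac{\ln U(tx)-\ln U(t)-\gamma\ln x}{A(t)}=\int_1^x s^{\rho-1}\,ds,\qquad x>0, \tag{6}$$

for some function $A$ of constant sign that tends to zero. Then $|A|$ varies regularly with index $\rho$. We take $|A|$ positive and continuous on $[1,\infty)$, and decreasing when $\rho<0$.

Put $\Theta:=(0,\infty)\times(-\infty,0)$. For $\Delta\subset\Theta$, let $\mathcal S(\Delta)$ be the union of the classes with $(\gamma,\rho)\in\Delta$. The *Hall–Welsh class* $\mathcal H(\Delta)\subset\mathcal S(\Delta)$ consists of the models with $A(t)\sim ct^\rho$ for some $c\ne0$.

If $\rho<0$, there is a constant $C$ such that $R(t):=\ln U(t)-\gamma\ln t-C\sim A(t)/\rho$ (de Haan and Ferreira, 2006, Theorem B.2.2). The uniform convergence theorem (Bingham et al., 1987, Theorem 1.5.2) then gives

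$$R(tx)/A(t)\to x^\rho/\rho\quad\text{as }t\to\infty,\text{ uniformly in }x\ge1/2. \tag{7}$$

For $\rho<0$ we write

$$\lambda:=2^\rho,\qquad \theta:=-2\rho/(1-2\rho),\qquad q:=2-1/\rho .$$

### 2.2. Optimal levels and measures of performance

Let $a:=p\gamma<1/2$. The variance and bias constants of $H_p$ are $\sigma_p^2:=\gamma^2(1-a)^2/(1-2a)$ and $b_p:=(1-a)/(1-a-\rho)$. The optimal level $k_{0|p}(n)$ minimises $\sigma_p^2/k+b_p^2A^2(n/k)$. Our benchmark is

$$r_n^2=r_n^2(F):=\min_{1\le k<n}\big\{\gamma^2/k+b_0^2A^2(n/k)\big\}. \tag{8}$$

Another version of $A$ changes $r_n$ only by a factor $1+o(1)$.

For $\rho<0$, let $\kappa=\kappa(n)$ solve $\kappa A^2(n/\kappa)=1$. This sequence varies regularly with index $\theta$, and $\sqrt\kappa\,|A(n/(t\kappa))|\to t^{-\rho}$ locally uniformly in $t>0$. As in Dekkers and de Haan (1993), it follows that

$$k_{0|p}(n)\sim C_p\,\kappa(n),\qquad r_n\sim c_0\,\kappa(n)^{-1/2}, \tag{9}$$

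where $C_p$ and $c_0$ are positive continuous functions of $(\gamma,\rho)$.

An *estimator* is any sequence of possibly randomised statistics $\hat\gamma_n$. Its limiting tail and relative risk at $F$ are

$$\Psi_F(x):=\limsup_{n}\mathbb P\big(|\hat\gamma_n-\gamma|>xr_n\big),\qquad \mathcal R(F):=\lim_{C\to\infty}\limsup_n\mathbb E\min\Big\{C,\frac{(\hat\gamma_n-\gamma)^2}{r_n^2}\Big\}.$$

For a classical biased estimator at its own optimal level, $\mathcal R^{-1/2}$ is the efficiency indicator AREFF of Brilhante et al., taken relative to the Hill estimator.

**Definition 1.** An estimator is *rate-optimal* at $F$ if $\hat\gamma_n-\gamma=O_P(r_n)$. It *fails* at $F$ if there are $N_j\to\infty$ such that $|\hat\gamma_n-\gamma|/r_n\to\infty$ in probability as $n\to\infty$ through $\bigcup_j[N_j,jN_j]$.

Such a set of sample sizes has upper density one. Failure implies $\Psi_F\equiv1$ and $\mathcal R(F)=\infty$.

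### 2.3. Earlier work

Comparison at optimal levels goes back to de Haan and Peng (1998). Consistent estimators of the optimal level were developed by Hall and Welsh (1985) and Drees and Kaufmann (1998). Bootstrap versions are due to Hall (1990), Draisma et al. (1999), Danielsson et al. (2001) and Gomes and Oliveira (2001). These results take $A$ to be asymptotically a pure power, or restrict it in other ways. Guillou and Hall (2001) use a fixed critical value to select a random level of the right order, in a model of Hall–Welsh type. Reduced-bias estimators, such as that of Caeiro et al. (2005), improve the rate under third-order assumptions; see Henriques-Rodrigues et al. (2026) for a recent account. We know of no earlier estimator proved to be rate-optimal on all of $\mathcal S(\Theta)$.

The lower bounds of Hall and Welsh (1984) and Drees (1998) are minimax bounds. So is the $\ln\ln n$ cost of adaptation found by Carpentier and Kim (2015); see also Boucheron and Thomas (2015). In such bounds the unfavourable model changes with $n$, so they do not limit the performance at each fixed $F$. The exponent $q$ already appears in the deviation bounds of Carpentier and Kim.

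Several ingredients below are borrowed. Formula (4) is a generalised jackknife (Gomes et al., 2000). Rule (5) is related to the method of Lepski (1990) and to the quasi-optimality criterion (Bauer and Reiß, 2008). Lemma 1 is a weighted approximation of a familiar kind. The lower bounds combine the constrained-risk idea of Brown and Low (1996) with the construction of a single bad model from successive perturbations, as in Ritov and Bickel (1990) and Brown et al. (1997). Here the perturbations must also preserve (6).

## 3. Asymptotic behaviour of the SE EVI-estimators

In this section $F\in\mathcal S(\gamma,\rho)$ with $\rho<0$, and $0\le a=p\gamma<1/2$. For a Brownian motion $D$, define

$$G(t):=\gamma(1-a)^2\int_0^1u^{-a}\Big(\frac{D(t)}t-\frac{D(tu)}{tu}\Big)du,\qquad Z(t):=G(t/2)-G(t).$$

For every $c>0$, the process $\sqrt c\,G(c\,\cdot)$ has the law of $G$. We also have

$$G(t)=\frac1t\int_0^t\phi(s/t)\,dD(s),\qquad \phi(v):=\gamma(1-a)\Big\{1-(1-a)\int_v^1u^{-a-1}du\Big\}.$$

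Since $\phi(1)\neq0$, the variable $Z(t)$ is non-degenerate. If $p=0$ and $D$ is standard, $G(t)$ has variance $\gamma^2/t$.

The first two lemmas also cover bootstrap resamples, for use in Section 5. A sequence of levels is *intermediate* for the size $m$ if it tends to infinity and is $o(m)$.

**Lemma 1.** *Compute $H_p$ and $T_p$ either from the sample, with $m=n$, or from a resample of size $m\le n$, with $m\to\infty$. There is $\delta>0$ such that, on a suitable probability space and uniformly for $k$ between two intermediate sequences,*

$$H_p(k)=\gamma+G(k)+b_pA(m/k)(1+o_P(1))+O_P(k^{-1/2-\delta}), \tag{10}$$

$$T_p(k)=Z(k)-(1-\lambda)b_pA(m/k)(1+o_P(1))+O_P(k^{-1/2-\delta}). \tag{11}$$

*For the sample, $D$ is standard. For finitely many independent resamples of size $m$, the expansions hold jointly with $D_l=W_l+\sqrt{m/n}\,W_0$, where $W_0,W_1,\dots$ are independent standard Brownian motions.*

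**Proof.** Write the decreasing order statistics as $U(1/v_j)$, with $v_1\le\dots\le v_m$. We first show that, uniformly in $j\le m$,

$$\ln(mv_j/j)=c_m+D(j)/j+O_P(j^{-2/3}), \tag{12}$$

where $c_m=o_P(1)$ does not depend on $j$.

The Hölder constant of order $11/24$ of a standard Brownian motion $W$ on $[0,2^i]$ has mean $O(2^{i/24})$. Hence, with an almost surely finite $C$,

$$|W(x)-W(y)|\le C(1+x+y)^{1/12}|x-y|^{11/24}. \tag{13}$$

In particular $W(x)=O(x^{13/24})$ for $x\ge1$. Let $\Gamma(x)$ be the sum of the first $\lceil x\rceil$ terms of an i.i.d. standard exponential sequence. By Komlós et al. (1976), we may assume that $\Gamma(j)=j+W(j)+O(\ln(j+1))$ almost surely. So, on each half-line $[x_0,\infty)$ with $x_0>0$,

$$\ln(\Gamma(x)/x)=W(x)/x+O(x^{-2/3}). \tag{14}$$

For the sample, $v_j=\Gamma(j)/\Gamma(n+1)$, and (12) follows.

For resample $l$, take an independent copy $(\Gamma_l,W_l)$ of $(\Gamma,W)$. Put $\nu=n/m$ and $y_j=m\Gamma_l(j)/\Gamma_l(m+1)$. The $y_j/m$ are uniform order statistics, so we may take $v_j=\Gamma(\nu y_j)/\Gamma(n+1)$. Then

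$$\frac{mv_j}j=\frac{\Gamma(\nu y_j)}{\nu y_j}\cdot\frac{\Gamma_l(j)}j\cdot\frac{mn}{\Gamma_l(m+1)\Gamma(n+1)}.$$

Uniformly in $j$, we have $\ln(y_j/j)=O_P(1)$ and $y_j-j=O_P(j^{13/24})$. Put $W_0(t):=\nu^{-1/2}W(\nu t)$. By (14), the logarithm of the first factor is $\nu^{-1/2}W_0(y_j)/y_j+O_P(j^{-2/3})$. By (13) for $W_0$, replacing $y_j$ by $j$ costs $O_P(j^{-2/3})$. Applying (14) to the second factor proves (12).

By (12), $mv_j/k=j/k+o_P(1)$ uniformly in $j\le k+1$ and in the given range of $k$. Thus (7) yields $V_{jk}=\gamma\ln(k/j)+e_{jk}$, where

$$e_{jk}=\gamma\Big(\frac{D(k)}k-\frac{D(j)}j\Big)+A(m/k)\Big(\frac{(j/k)^{-\rho}-1}\rho+o_P(1)\Big)+O_P(j^{-2/3}). \tag{15}$$

The $e_{jk}$ are uniformly $O_P(1)$. Therefore

$$\psi_p(V_{jk})=\psi_p(\gamma\ln(k/j))+(k/j)^a\big\{e_{jk}+O_P\big(j^{-2/3}+A^2(m/k)\big)\big\}.$$

Fix $0<\delta<\min(1/6,1/2-a)$, so that $k^{-1}\sum_{j\le k}(k/j)^aj^{-2/3}=O(k^{-1/2-\delta})$. Now average over $j$. The first term gives $\gamma/(1-a)+O(k^{a-1}\ln k)$. In the Brownian term, the sum may be replaced by the integral at a cost of $O_P(k^{-1/2-\delta})$, by (13) and because $\mathbb E\int_0^1s^{-a-1}|D(s)|\,ds<\infty$. Hence

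$$S_p(k)=\frac\gamma{1-a}+\frac{G(k)}{(1-a)^2}+\frac{A(m/k)(1+o_P(1))}{(1-a)(1-a-\rho)}+O_P(k^{-1/2-\delta}).$$

At $\gamma/(1-a)$, the map $s\mapsto s/(1+ps)$ has value $\gamma$ and derivative $(1-a)^2$. By (13), $G(t)=O_P(t^{-11/24})$ uniformly in $t\geq 1$, so a Taylor expansion gives (10). Finally, (13) gives $G(\lfloor k/2\rfloor)-G(k/2)=O_P(k^{-11/12})$, and (11) follows. □

**Lemma 2.** *In the setting of Lemma 1, let $\kappa=\kappa(m)$.*

*(a) For each $K>1$, $\max_{\kappa/K\le k\le K\kappa}|H_p(k)-\gamma|=O_P(\kappa^{-1/2})$.*

*(b) For each $M$ and each intermediate sequence $k^+$,*
$$\lim_{K\to\infty}\limsup_n\mathbb P\Big(\min_{K\kappa\le k\le k^+}|H_p(k)-\gamma|\le M\kappa^{-1/2}\Big)=0,$$
*and the same holds with $T_p(k)$ in place of $H_p(k)-\gamma$.*

**Proof.** By scaling, $\sup_{t\ge c\kappa}|G(t)|=O_P(\kappa^{-1/2})$ for each $c>0$. By monotonicity, $\sqrt\kappa\,|A(m/k)|$ is at most $K^{-\rho}+o(1)$ for $k\le K\kappa$, and at least $K^{-\rho}+o(1)$ for $k\ge K\kappa$. Now apply Lemma 1. □

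We return to the sample and to $p=0$. Since $\bar k/\kappa(n)\to\infty$, Lemma 1 shows that the estimators in (3) are consistent, and that $\tilde\gamma-\gamma=O_P(|A(\ln n)|)$. Write

$$H(k)-\gamma=\mu(k)(1+\zeta(k)),\qquad \mu(k):=b_0A(n/k).$$

For $t,u>0$, let $k_t$ be the power of two in $(t\kappa/2,t\kappa]$. Let $\Omega(t,u)$ be the event that $|\zeta(k)|\le u$ for all powers of two $k\in[k_t/2,\bar k]$. On this event, uniformly over powers of two $k\in[k_t,\bar k]$,

$$T(k)/\mu(k)=-(1-\lambda)+\lambda\zeta(k/2)-\zeta(k)+o(1). \tag{16}$$

**Lemma 3.** *With $c_1:=4^{2\rho-1}b_0^2/(8\gamma^2)$,*
$$\limsup_n\mathbb P(\Omega(t,u)^c)\le2\exp(-c_1u^2t^{1-2\rho}).$$

**Proof.** On the levels concerned, $k\mu^2(k)\ge b_0^2(t/4)^{1-2\rho}+o(1)$. So (10) gives $\zeta(k)=G(k)/\mu(k)+o_P(1)$ uniformly. Moreover,

$$\mathbb P\big(|G(k)|>u|\mu(k)|/2\big)\le\exp\{-u^2k\mu^2(k)/(8\gamma^2)\}.$$

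The exponent at least doubles from one level to the next. If $z$ is the bound at the lowest level, the union of these events has probability at most $\min\{1,z/(1-z)\}\le2z$. □

**Theorem 1.** *Let $F\in\mathcal S(\gamma,\rho)$ with $\rho<0$, and let $\hat\varepsilon$ converge in probability to $\varepsilon\in(0,1/2]$. Then the SE estimator satisfies*

$$\Psi_F(x)\le2\exp(-Lx^q)\quad(x>0),\qquad\mathcal R(F)\le2L^{-2/q}, \tag{17}$$

*where $L=c(\gamma,\rho)\,\varepsilon^{1/\rho}$ and $c$ is a positive continuous function on $\Theta$.*

**Proof.** We have $J(k/2)-J(k)=\{T(k/2)-\hat\lambda T(k)\}/(1-\hat\lambda)$. So each step allowed by (5) satisfies

$$|J(k/2)-J(k)|\le\hat\varepsilon|T(k)|,\qquad |T(k/2)|\le\tfrac12(1+\hat\lambda)|T(k)|.$$

Summing a geometric series, we obtain, for every level $k$ that the rule reaches,

$$|\hat\gamma_n^{SE}-J(k)|\le2\hat\varepsilon|T(k)|/(1-\hat\lambda). \tag{18}$$

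Take $u=\varepsilon(1-\lambda)^2/8$ and work on $\Omega(t,u)$. By (16), for large $n$,

$$\tfrac78(1-\lambda)\le|T(k)/\mu(k)|\le\tfrac98(1-\lambda)$$

at all powers of two in $[k_t,\bar k]$. For $k\ge2k_t$, (16) also shows that the left side of (5) is at most $(4u+o_P(1))|\mu(k)|$. The right side is at least $(7u-o_P(1))|\mu(k)|$, and both remainders are uniform in $k$. Hence the rule reaches $k_t$, except on an event of vanishing probability. At that level,

$$|J(k_t)-\gamma|=\frac{\lambda|\zeta(k_t/2)-\zeta(k_t)|+o_P(1)}{1-\lambda}\,|\mu(k_t)|\le\big(\tfrac14\varepsilon+o_P(1)\big)|\mu(k_t)|.$$

With (18), this gives

$$|\hat\gamma_n^{SE}-\gamma|\le\big(\tfrac52\varepsilon+o_P(1)\big)\,b_0t^{-\rho}\kappa^{-1/2}.$$

Given $x$, choose $t$ so that $3\varepsilon b_0t^{-\rho}=c_0x$. By (9) and Lemma 3, the first bound in (17) holds with

$$c=c_1(1-\lambda)^4\{c_0/(3b_0)\}^q/64.$$

The reverse Fatou lemma now gives $\mathcal R(F)\le\int_0^\infty2x\Psi_F(x)\,dx\le2L^{-2/q}$. Here we used that the gamma function is at most one on $[1,2]$. □

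**Remark 1.** As $\varepsilon\downarrow0$, $L\to\infty$. By taking $\hat\varepsilon$ to be a suitable continuous function of $(\tilde\gamma,\hat\rho)$, one estimator makes $L$ as large as desired, or $\mathcal R$ as small as desired, on all of $\mathcal S(\Theta)$ at once.

## 4. Which comparisons at optimal levels can be realised?

### 4.1. Splicing two tails

Call a continuous non-increasing function $g$ on $[0,\infty)$ with $g(\infty)>0$ a *profile*. It defines a model $F_g$ through $\ln U(e^y)=\int_0^yg(s)\,ds$. Write $\mathbb P_g$ for probability under $F_g$.

Suppose that $g-g(\infty)$ is positive and piecewise smooth, with logarithmic derivative tending to $\rho$. Then (6) holds with $\gamma=g(\infty)$ and $A(t)=g(\ln t)-\gamma$, and we always use this version of $A$. Taking $k=\lfloor ne^{-y}\rfloor$ in (8) gives

$$r_n^2(F_g)\le2\gamma^2e^y/n+(g(y)-\gamma)^2,\qquad 0<y\le\ln n. \tag{19}$$

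**Lemma 4.** *Let the profiles $g$ and $h$ agree on $[0,\tau]$, and put $\ell=\min\{g(\infty),h(\infty)\}$. For any event $E$ determined by a sample of size $n$ and an independent randomisation,*

$$\mathbb P_h(E)\le\frac{1+ne^{-\tau}(g(\tau)-\ell)^2/\ell^2}{\ln(1/\mathbb P_g(E))}. \tag{20}$$

**Proof.** Under $F_g$, the hazard rate $\chi_g$ of $Y=\ln X$ equals $1/g(y)$ at the point $\int_0^yg$. Thus $\chi_g=\chi_h$ up to a point that $Y$ exceeds with probability $e^{-\tau}$. Beyond that point, $1/\chi_g$ and $1/\chi_h$ both lie in $[\ell,g(\tau)]$.

Put $z=\chi_g(Y)/\chi_h(Y)$. The identity $\mathbb E_h\int_0^Yf=\mathbb E_h\{f(Y)/\chi_h(Y)\}$ shows that the Kullback–Leibler divergence is

$$\mathrm{KL}(F_h\|F_g)=\mathbb E_h(z-1-\ln z)\le\mathbb E_h\frac{(z-1)^2}z\le e^{-\tau}\frac{(g(\tau)-\ell)^2}{\ell^2}.$$

The data-processing inequality gives $n\,\mathrm{KL}(F_h\|F_g)\ge\mathbb P_h(E)\ln(1/\mathbb P_g(E))-\ln2$. □

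### 4.2. Optimality of the tail exponent

We now come to the main lower bound. It applies, for instance, to a closed segment on which $\rho$ is fixed and known.

**Theorem 2.** *Let $\Delta$ be a relatively closed subset of $\Theta$ whose projection on the $\gamma$-axis is uncountable. Suppose that an estimator satisfies*

$$\limsup_{x\to\infty}x^{-q}\ln\frac1{\Psi_F(x)}=\infty\qquad\text{for every }F\in\mathcal H(\Delta). \tag{21}$$

*Then it fails at some $F\in\mathcal S(\Delta)$. In particular, this is so if $\hat\gamma_n-\gamma=o_P(r_n)$ for every $F\in\mathcal H(\Delta)$.*

**Proof.** Let $\Delta'$ consist of the points of $\Delta$ all of whose neighbourhoods meet $\Delta$ in a set with uncountable projection. By a countable covering, $\Delta\setminus\Delta'$ has countable projection. Hence $\Delta'$ is non-empty, and each of its points is a limit of points of $\Delta'$ with a different first coordinate.

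Fix $z_1=(\gamma_1,\rho_1)\in\Delta'$ and a closed disc in $\Theta$ centred at $z_1$. Let $\gamma_-$ and $\gamma_+$ be the extreme values of $\gamma$ on the disc, and put $C=3(2\gamma_+^2+64)^{1/2}$. Start with $g_1(y)=\gamma_1+e^{\rho_1y}$, $\tau_0=s_0=0$ and $\alpha_0=N_0=1$.

*The inductive step.* Suppose that $z_j=(\gamma_j,\rho_j)\in\Delta'$ is interior to the disc, and that $g_j-\gamma_j$ is a positive multiple of $e^{\rho_jy}$ for $y\ge\tau_{j-1}$. Then $F_j:=F_{g_j}$ belongs to $\mathcal H(\Delta)$. Put

$$q_j=2-1/\rho_j,\qquad K_j=4j(4^jC)^{q_j}/\gamma_-^2.$$

By (21), there are $x_j\ge j$ and $m_j$ such that the events $E_{jn}:=\{|\hat\gamma_n-\gamma_j|>x_jr_n(F_j)\}$ satisfy

$$\mathbb P_{g_j}(E_{jn})\le\exp\{-j(1+K_jx_j^{q_j})\},\qquad n\ge m_j. \tag{22}$$

Define $s_j>0$ by $e^{-\rho_js_j}=4^jCx_j$. For a point $z_{j+1}\in\Delta'$ near $z_j$ with $\delta_j:=|\gamma_{j+1}-\gamma_j|>0$, define $\alpha_j$, $\tau_j$ and $N_j$ by

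$$\alpha_j=4^j\delta_j,\qquad g_j(\tau_j)=\gamma_j+\alpha_j,\qquad N_j=e^{\tau_j+(1-2\rho_j)s_j}/\alpha_j^2.$$

As $z_{j+1}\to z_j$, we have $\alpha_j\to0$ and $\tau_j,N_j\to\infty$. We can therefore choose $z_{j+1}$ interior to the disc and within $2^{-j}$ of $z_j$, with

$$e^{\rho_{j+1}s_j}\le2e^{\rho_js_j},\quad \alpha_j\le\alpha_{j-1}/2,\quad \tau_j\ge\tau_{j-1}+s_{j-1}+1,\quad N_j>\max(m_j,jN_{j-1}).$$

Let $g_{j+1}=g_j$ on $[0,\tau_j]$, and put

$$g_{j+1}(y)=\gamma_{j+1}+(g_j(\tau_j)-\gamma_{j+1})\,e^{\rho_{j+1}(y-\tau_j)},\qquad y\ge\tau_j.$$

The coefficient of the exponential lies in $(0,2\alpha_j)$, so the induction continues.

*The limit model.* The points $z_j$ converge to some $(\gamma,\rho)\in\Delta$. Since $\sum_{i>j}\delta_i\le\delta_j/3$,

$$\tfrac23\delta_j\le|\gamma-\gamma_j|\le\tfrac43\delta_j. \tag{23}$$

Let $h$ be the profile that equals $g_j$ on $[0,\tau_j]$ for every $j$. Then $h(\infty)=\gamma$. On $[\tau_{j-1},\tau_j]$ we have $g_j-\gamma_j\ge\alpha_j$, and so

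$$\Big|\frac{h-\gamma}{g_j-\gamma_j}-1\Big|\le\tfrac43\,4^{-j}. \tag{24}$$

The logarithmic derivative of $h-\gamma$ on this interval is $\rho_j(g_j-\gamma_j)/(h-\gamma)$, which tends to $\rho$. Thus $F_h\in\mathcal S(\gamma,\rho)$.

*Failure at $F_h$.* Let $N_j\le n\le jN_j$, and put $y=\tau_j+s_j\le\tau_{j+1}$ and $w=\alpha_je^{\rho_js_j}=\delta_j/(Cx_j)$. Then

$$e^y/n\le w^2\le1,\qquad g_j(y)-\gamma_j=w,\qquad h(y)-\gamma\le2(g_{j+1}(y)-\gamma_{j+1})\le8w,$$

where the last bound uses (24). By (19), both $r_n(F_j)$ and $r_n(F_h)$ are at most $\delta_j/(3x_j)$.

Apply Lemma 4 to $g_j$ and $h$. Here $g_j(\tau_j)-\ell\le2\alpha_j$, so the numerator in (20) is at most

$$1+4je^{(1-2\rho_j)s_j}/\gamma_-^2=1+K_jx_j^{q_j}.$$

By (22), $\mathbb P_h(E_{jn})\le1/j$. Outside $E_{jn}$, (23) gives

$$|\hat\gamma_n-\gamma|\ge\tfrac23\delta_j-\tfrac13\delta_j\ge x_jr_n(F_h)\ge j\,r_n(F_h).$$

So the estimator fails at $F_h$. For the last assertion, an error $o_P(r_n)$ means that $\Psi_F\equiv0$, which implies (21). □

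**Remark 2.** Theorems 1 and 2 match. Every constant $L$ in (17) can be achieved for all models, but no estimator replaces $L$ by an unbounded function of $x$ for all models.

**Remark 3.** The proof uses (21) only for models with $U(t)=Ct^\gamma\exp(ct^\rho/\rho)$ for large $t$, which have expansions of every order. Thus it also covers estimators whose improved rate needs such expansions. The bad model is itself regular: $tU'(t)/U(t)$ is continuous and decreases to $\gamma$.

### 4.3. An overall description of the attainable efficiencies

A comparison at optimal levels assigns to each estimator a function of $(\gamma,\rho)$. Call a function $\eta:\Theta\to[0,\infty)$ *attainable* if some estimator satisfies $\mathcal R(F)\le\eta(\gamma,\rho)$ for all $(\gamma,\rho)\in\Theta$ and all $F\in\mathcal S(\gamma,\rho)$.

**Theorem 3.** *A continuous function $\eta:\Theta\to[0,\infty)$ is attainable if and only if the projection of its zero set on the $\gamma$-axis is at most countable.*

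**Proof.** The zero set $\Delta$ is relatively closed, and $\mathcal R(F)=0$ means that the error is $o_P(r_n)$. Necessity therefore follows from Theorem 2.

For sufficiency, put $\varepsilon(\gamma,\rho)=\min\{1/2,\,[c\,(\eta/2)^{q/2}]^{-\rho}\}$ and $\hat\varepsilon=\varepsilon(\tilde\gamma,\hat\rho)$. By Theorem 1, the SE estimator has $\mathcal R\le\eta$ wherever $\eta>0$.

To deal with $\Delta$, we make a modification of Hodges type. Enumerate the projection of $\Delta$, and let $\gamma^*$ be its first element within $1/\ln\ln n$ of $\tilde\gamma$. If $\gamma^*$ exists and the segment $\{\gamma^*\}\times[2\hat\rho,\hat\rho/2]$ meets $\Delta$, report $\gamma^*$. Otherwise report $\hat\gamma_n^{SE}$.

Recall that $\tilde\gamma-\gamma=O_P(|A(\ln n)|)=o_P(1/\ln\ln n)$. The following statements therefore hold with probability tending to one. If $\gamma$ is in the projection, then $\gamma^*=\gamma$. The modification can then only remove the error, and it does so when $(\gamma,\rho)\in\Delta$. If $\gamma$ is not in the projection, a neighbourhood of the compact segment $\{\gamma\}\times[3\rho,\rho/3]$ misses $\Delta$, and no modification is made. □

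**Remark 4.** Consider the estimators compared in Section 4.2 of Brilhante et al. (2013), with $\eta=\mathrm{AREFF}^{-2}$ extended by continuity.

- For the Hill and optimal MOP estimators, $\eta$ is positive. Their performance at optimal levels can be attained, and improved by any fixed factor.
- For the maximum likelihood and mixed moment estimators, $\eta$ vanishes on the line $\gamma+\rho=0$. For the moment and generalised Hill estimators, it vanishes on the curve $\gamma=-\rho/(1-\rho)$. No estimator attains any of these maps.

**Remark 5.** If a continuous $\eta$ is attainable, it is positive on a dense open set, and $\eta/2$ is attainable too. There is thus no best attainable continuous map.

### 4.4. The case $\rho=0$

**Theorem 4.** *Suppose that an estimator is consistent for every model in $\bigcup_{\gamma'>0}\mathcal S(\gamma',0)$. Then, for each $\gamma>0$, it fails at some $F\in\mathcal S(\gamma,0)$. Hence no estimator is rate-optimal for all models with $\rho=0$.*

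**Proof.** Starting from $\alpha_1=1$ and $y_0=0$, we construct profiles with

$$g_j(y)=\gamma+\alpha_j\Big(1+\frac{1+y_{j-1}}{1+y}\Big),\qquad y\ge y_{j-1}.$$

Then $F_{g_j}\in\mathcal S(\gamma+\alpha_j,0)$. So the events $E_{jn}:=\{\hat\gamma_n<\gamma+\alpha_j/2\}$ satisfy $\mathbb P_{g_j}(E_{jn})\to0$ as $n\to\infty$.

For $\tau_j\ge y_{j-1}$, put $y_j=\tau_j+j^2$ and $N_j=j^2e^{y_j}/\alpha_j^2$. Let $h$ be any profile with limit $\gamma$ that agrees with $g_j$ on $[0,\tau_j]$. For $n\le jN_j$, the numerator in (20) is at most $1+4j^3e^{j^2}/\gamma^2$, whatever $\tau_j$ is. We can therefore choose $\tau_j$ so large that $\mathbb P_h(E_{jn})\le1/j$ for all such $h$ and all $n\in[N_j,jN_j]$.

Let $g_{j+1}=g_j$ up to $\tau_j$, and let $g_{j+1}-\gamma$ decay like $e^{-y/j}$ on $[\tau_j,y_j]$. Continuity at $y_j$ determines $\alpha_{j+1}$, and $\alpha_{j+1}\le\alpha_je^{-j}$.

The limit profile $h$ tends to $\gamma$, and the logarithmic derivative of $h-\gamma$ tends to zero. So $F_h\in\mathcal S(\gamma,0)$. For $n\in[N_j,jN_j]$, (19) with $y=y_j$ gives $r_n(F_h)=O(\alpha_j/j)$. The error is at least $\alpha_j/2$ with probability at least $1-1/j$. □

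## 5. The adaptive choice of $k$

A *rule* is any sequence of possibly randomised statistics $\hat k\in\{1,\dots,n-1\}$. The next theorem shows that the optimal level can be estimated to any fixed accuracy, but not consistently.

**Theorem 5.** *Fix $p\ge0$.*

*(a) Let $(\gamma,\rho)\in\Theta$ with $p\gamma<1/2$. If $\hat k/k_{0|p}(n)\to1$ in probability for every Hall–Welsh model with these parameters, then $H_p(\hat k)$ fails at some $F\in\mathcal S(\gamma,\rho)$. Hence no rule is consistent for $k_{0|p}$ on all of $\mathcal S(\gamma,\rho)$, even if $\gamma$ and $\rho$ are known.*

*(b) For each $\varepsilon>0$ there is a rule such that*
$$\limsup_n\mathbb P\big(|\hat k/k_{0|p}(n)-1|>\varepsilon\big)\le\varepsilon$$
*for every $F\in\mathcal S(\Theta)$ with $p\gamma<1/2$.*

**Proof.** (a) Start with $g_1(y)=\gamma+e^{\rho y}$. Suppose that $g_j(y)=\gamma+\beta_je^{\rho y}$ for large $y$. For large $n$, the value of $\kappa(n)$ for this model is

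$$\kappa_j(n):=n\,(n\beta_j^2)^{-1/(1-2\rho)}.$$

By (9), the events $E_{jn}:=\{\hat k/(C_p\kappa_j(n))\notin[1/2,2]\}$ satisfy $\mathbb P_{g_j}(E_{jn})\to0$.

Take $\tau_j$ in the region where $g_j$ has this form, and put $N_j=e^{(1-2\rho)(\tau_j+j^2)}/\beta_j^2$. Let $h$ be any profile with limit $\gamma$ that agrees with $g_j$ on $[0,\tau_j]$. For $n\le jN_j$, the numerator in (20) is at most $1+je^{(1-2\rho)j^2}/\gamma^2$. So, for all sufficiently large $\tau_j$, we have $\mathbb P_h(E_{jn})\le1/j$ for all such $h$ and all $n\in[N_j,jN_j]$. Define

$$g_{j+1}(y)-\gamma=(g_j(y)-\gamma)\exp\Big\{\frac{|\rho|}{2j}\min\big((y-\tau_j)_+,\,j^2\big)\Big\}.$$

This is a profile, with $\beta_{j+1}=\beta_je^{|\rho|j/2}$. For $n\ge N_j$,

$$n/\kappa_{j+1}(n)\ge n/\kappa_j(n)\ge e^{\tau_j+j^2}.$$

At the next step, we also take $\tau_{j+1}$ so large that $N_{j+1}>jN_j$ and that $e^{\tau_{j+1}}\ge n/\kappa_{j+1}(n)$ for $n\le jN_j$.

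The limit profile $h$ gives a model in $\mathcal S(\gamma,\rho)$, for which $\kappa(n)=\kappa_{j+1}(n)$ on $[N_j,jN_j]$. On these intervals,

$$\kappa_j(n)/\kappa(n)=e^{|\rho|j/(1-2\rho)}\to\infty,\qquad \kappa_j(n)/n\to0.$$

Since $\mathbb P_h(E_{jn})\le1/j$, Lemma 2(b) shows that $H_p(\hat k)$ fails at $F_h$. A rule consistent on all of $\mathcal S(\gamma,\rho)$ would therefore contradict Lemma 2(a).

(b) Let $\varepsilon<1/4$. Put $u=\varepsilon(1-\lambda)/2$, and define $t$ by $2\exp(-c_1u^2t^{1-2\rho})=\varepsilon$. Let $\hat t$ and $\hat b_0$ be the estimates of $t$ and $b_0$ obtained from (3), and put

$$Y(k):=kT^2(k)/\{\hat b_0(1-\hat\lambda)\}^2.$$

Let $\tilde k$ be the largest power of two in $[2,\bar k]$ with $Y(k)\le2\hat t^{\,1-2\hat\rho}$. Put $\hat\kappa:=\tilde k\,Y(\tilde k)^{-1/(1-2\hat\rho)}$, or $\hat\kappa:=1$ if this is undefined.

Work on $\Omega(t,u)$, outside an event of vanishing probability. By (16),

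$$(1-\varepsilon)^2\le \frac{Y(k)}{kA^2(n/k)}\le(1+\varepsilon)^2$$

at all powers of two in $[k_t,\bar k]$. Hence $\tilde k\ge k_t$ and $\tilde kA^2(n/\tilde k)\le4t^{1-2\rho}$. So $\tilde k/\kappa$ stays in a compact subset of $(0,\infty)$, and on such sets $kA^2(n/k)\sim(k/\kappa)^{1-2\rho}$. It follows that

$$|\ln(\hat\kappa/\kappa)|\le2|\ln(1-\varepsilon)|+o_P(1).$$

Multiply $\hat\kappa$ by the estimate of $C_p$ and round to an admissible level. Lemma 3 and (9) give the claim, after replacing $\varepsilon$ by a smaller number. □

### 5.1. The double bootstrap with large resamples

The following is the core of Algorithm 5.1 of Brilhante et al. (2013). We fix $p$ and the sequence $n_1$ in advance, use the estimator $\hat\rho$ in (3), and search only over intermediate levels.

**Algorithm 5.1.**

*Step 1.* Put $n_2=\lceil n_1^2/n\rceil$. For each $m\in\{n_1,n_2\}$, draw $B$ independent resamples of size $m$. The two collections may be coupled in any way, for instance by nesting.

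*Step 2.* Let $T^*_l(k)$ be the statistic (2) for resample $l$ of size $m$. Let $\hat k^*(m)$ minimise
$$Q(k):=\frac1B\sum_{l=1}^BT_l^*(k)^2\qquad\text{over }\ln m\le k\le m/\ln m.$$

*Step 3.* Report $H_p(\hat k)$, where
$$\hat k=\min\Big\{n-1,\ \big\lceil(1-\hat\lambda)^{2/(1-2\hat\rho)}\,\hat k^*(n_1)^2/\hat k^*(n_2)\big\rceil\Big\}.$$

**Theorem 6.** *Let $(\gamma,\rho)\in\Theta$ and $0\le p<1/(2\gamma)$. Let $B=B_n\ge3$, and let $n^\omega\le n_1\le n$ for some $\omega>1/2$. Then, for every $F\in\mathcal S(\gamma,\rho)$,*

$$\ln\hat k=\ln\{\kappa(n_1)^2/\kappa(n_2)\}+O_P(1). \tag{25}$$

*The estimator $H_p(\hat k)$ is rate-optimal at every $F\in\mathcal S(\gamma,\rho)$ if and only if $\liminf n_1/n>0$.*

**Proof.** Fix $m\in\{n_1,n_2\}$ and write $\kappa=\kappa(m)$, which grows at least like a power of $n$. For (25), it suffices to prove that $\ln(\hat k^*(m)/\kappa)=O_P(1)$.

*(i) The criterion is $O_P(1/\kappa)$ at $\lfloor\kappa\rfloor$.* Let $k$ be $\lfloor\kappa\rfloor$ or $\lfloor\kappa/2\rfloor$. Generate a resample as $X_{n+1-\lceil n\xi_i\rceil:n}$, with independent uniform variables $\xi_i$. Condition on the data and on $\xi_{k+1:m}=s$, and put $r=\lceil ns\rceil-1$. The resampled statistic $S_p^*(k)$ is then a mean of $k$ i.i.d. variables. Each equals $\psi_p(V_{ir})$ with probability $1/(ns)$, for each $i\le r$, and is zero otherwise.

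For $s\in[k/(2m),2k/m]$, the level $r$ is of order $\kappa n/m$. By (10), the mean $rS_p(r)/(ns)$ of these variables is $\gamma/(1-a)+O_P(\kappa^{-1/2})$, uniformly in $s$. Their second moment is uniformly $O_P(1)$, because (15) gives $V_{ir}\le\gamma\ln(r/i)+O_P(1)$ and $2a<1$. Also,

$$|H_p^*(k)-\gamma|\le|S_p^*(k)-\gamma/(1-a)|.$$

By Chernoff's bound, the other values of $s$ have probability exponentially small in $k$. For them we use $H_p^*\le1/p$ if $p>0$, and $H_0^*\le\ln X_{n:n}=O_P(\ln n)$. So the conditional mean of $(H_p^*(k)-\gamma)^2$ given the data is $O_P(1/\kappa)$. Markov's inequality gives $Q(\lfloor\kappa\rfloor)=O_P(1/\kappa)$, whatever $B$ is.

*(ii) Three resamples are rarely small together at a wrong level.* Let $Z_1,Z_2,Z_3$ be the processes in (11) for three resamples. We claim that, with $C$ independent of $m/n$,

$$\mathbb P\Big(\min_{1\le t\le2}\max_{l\le3}|Z_l(t)|\le x\Big)\le Cx^{1/10},\qquad x>0. \tag{26}$$

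We may assume that $x<1$. The Hölder constants of order $2/5$ of the $Z_l$ on $[1,2]$ have bounded means. So they are at most $x^{-1/10}$, except with probability $O(x^{1/10})$. In that case, the event in (26) forces $\max_l|Z_l|\le2x$ at some point of a grid of mesh $x^{11/4}$. Given $W_0$, the three values at a grid point are independent normal variables with variances bounded away from zero. A union bound gives $O(x^{3-11/4})$, which proves (26).

Call the triple *bad* if $\max_l|T_l^*(k)|\le M\kappa^{-1/2}$ for some $k$ in the search range outside $[\kappa/K,K\kappa]$. We show that, for each $M$,

$$\lim_{K\to\infty}\limsup_n\mathbb P(\text{the triple is bad})=0. \tag{27}$$

Lemma 2(b) deals with $k>K\kappa$. For the lower levels, Lemma 1 gives a constant $M_1$ such that, outside an event of arbitrarily small probability,

$$|T_l^*(k)-Z_l(k)|\le M_1(k^{-1/2-\delta}+\kappa^{-1/2}),\qquad \ln m\le k\le\kappa,\quad l\le3.$$

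If a level $k<\kappa/K$ in $[2^i,2^{i+1}]$ makes the triple bad, then

$$2^{i/2}\max_l|Z_l(k)|\le(M+M_1)\{2^{-i\delta}+(2^i/\kappa)^{1/2}\}.$$

Apply (26) after scaling, and sum over all $i$ with $(\ln m)/2\le2^i\le\kappa/K$. The sum is $O((\ln m)^{-\delta/10}+K^{-1/20})$, and (27) follows.

*(iii) Proof of (25).* Form $\lfloor B/3\rfloor\ge B/5$ disjoint triples. By Markov's inequality, the probability that more than half of them are bad is at most twice the probability that a given one is bad. If at most half are bad, then $Q(k)\ge M^2/(10\kappa)$ for all admissible $k\notin[\kappa/K,K\kappa]$. Choose $M$ using (i), and then $K$ using (27). The minimiser then lies in $[\kappa/K,K\kappa]$ with limiting probability as close to one as desired.

*(iv) The equivalence.* If $\liminf n_1/n>0$, regular variation shows that $\kappa(n_1)^2/\kappa(n_2)$ is of exact order $\kappa(n)$. Rate-optimality follows from (25) and Lemma 2(a).

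Otherwise, choose a subsequence along which $d_n:=\ln(n/n_1)\to\infty$ and $d_n^{-1/2}<\theta/2$, and along which the intervals $[\ln n_2,\ln n]$ are disjoint. Let $f$ be continuous with $f(0)=0$. Give it slope $\theta-d_n^{-1/2}$ on the corresponding intervals $[\ln n_1,\ln n]$, and slope $\theta$ elsewhere. Define a profile by

$$g(y-f(y))=\gamma+e^{-f(y)/2}.$$

The logarithmic derivative of $g-\gamma$ is $-f'/(2(1-f'))$, which tends to $\rho$. So $F_g\in\mathcal S(\gamma,\rho)$, and $\kappa(n)=e^{f(\ln n)}$. Along the subsequence,

$$\ln\frac{\kappa(n_1)^2}{\kappa(n_2)\kappa(n)}=\sqrt{d_n}+o(1)\to\infty,$$

while $\kappa(n_1)^2/\kappa(n_2)=n^{\theta+o(1)}$ is intermediate. By (25) and Lemma 2(b), $|H_p(\hat k)-\gamma|/r_n\to\infty$ in probability along the subsequence. □

**Remark 6.** With $n_1=n$ and nested resamples, the two minimisers coincide. So three ordinary bootstrap resamples of the auxiliary statistic give the rate $r_n$ for every model with $\rho<0$ and $p\gamma<1/2$.

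**Remark 7.** For the customary choice $n_1=\lceil n^\omega\rceil$, $1/2<\omega<1$, the loss occurs along all sample sizes in a simple model. If $A(t)=t^\rho e^{-\sqrt{\ln t}}$, then

$$\ln\kappa(n)=\theta\ln n+2(1-2\rho)^{-3/2}\sqrt{\ln n}+O(1).$$

Since $2\sqrt\omega-\sqrt{2\omega-1}>1$, (25) shows that $\ln(\hat k/\kappa(n))$ grows like $\sqrt{\ln n}$. By (10), the error divided by $r_n$ grows faster, in probability, than any power of $\ln n$.

## 6. Concluding remarks

- Under (6) with $\rho<0$, every fixed gain over the optimally tuned Hill estimator is available from the data, but no estimator gains in rate for all models. Extra assumptions in the theory of adaptive bias reduction are therefore necessary.
- A rule for the MOP estimators cannot be both consistent for the optimal level in the Hall–Welsh class and rate-optimal under (6). This supports the use of resamples of order $n$, which Brilhante et al. found to work in practice.
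- All limits are taken for a fixed $F$. No uniformity in $F$ is claimed, and the sample size at which the gain in Theorem 1 appears may be very large when $\varepsilon$ is small.
- We have not studied finite-sample behaviour, or the data-driven selection of $p$ and $n_1$ in the original algorithm.
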